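# On the Admissible Growth of the Scaling Factors in the Byrd-Schnabel Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

The reduced Hessian algorithm of Byrd and Schnabel uses a scaling factor $\beta_k$ when it carries its DFP or BFGS matrix from one null space to the next. For one version of the algorithm, Coleman and Liao prove local 2-step Q-superlinear convergence if the factors are bounded. We determine how far this hypothesis can be relaxed in terms of the step $d_k$. Consider the bound $|\beta_k|\le\omega(\|d_k\|)/\|d_k\|^2$, where $\omega$ is nondecreasing and $\omega(r)/r^2\to\infty$ as $r\to0$. With three or more degrees of freedom, the convergence theorem holds for all such factors and all nondegenerate problems with Lipschitz second derivatives if and only if $\sum\omega(1/k!)<\infty$. With two degrees of freedom it holds if and only if $\sum\omega(2^{-2^k})<\infty$. The counterexamples use specially chosen positive factors, and their matrices remain uniformly positive definite. In the first case one problem with quadratic data serves for every $\omega$ with a divergent series, and the convergence is not $m$-step Q-superlinear for any $m$.

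**Key words.** constrained optimization, reduced Hessian, scaling factor, superlinear convergence, counterexample.

## 1 Introduction

A reduced Hessian method for the problem

$$\min f(x)\quad\text{subject to}\quad c(x)=0,\qquad f:R^n\to R,\quad c:R^n\to R^t, \tag{1}$$

stores curvature information only on the null space of the constraint Jacobian. This space has dimension $p=n-t$, and it turns as the iterates move. Byrd and Schnabel [4] project the stored matrix onto each new null space and fill in what is lost with a scalar $\beta_k$. The resulting algorithm does not depend on the choice of orthonormal bases. Coleman and Liao [6], building on Coleman and Conn [5], show that a version of it is locally 2-step Q-superlinearly convergent whenever $\{\beta_k\}$ is bounded.

Byrd [3] and Yuan [12] show that methods of this type can fail to be 1-step Q-superlinear even with exact reduced Hessians. We ask instead how much room there is in the hypothesis on $\beta_k$. We know of no earlier result that weakens boundedness, or that shows any restriction on positive factors to be needed. Write the restriction as

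$$|\beta_k|\le \omega(\|d_k\|)/\|d_k\|^2, \tag{2}$$

where $d_k$ is the step, $\omega$ is positive and nondecreasing, and $\omega(r)/r^2\to\infty$ as $r\to0$. We prove that (2) guarantees local 2-step Q-superlinear convergence, for every problem with the given $p$ that satisfies the standard assumptions of section 3, if and only if

$$\sum_k\omega(1/k!)<\infty\qquad\text{when } p\ge3, \tag{3}$$

$$\sum_k\omega(2^{-2^k})<\infty\qquad\text{when } p=2. \tag{4}$$

When $p=1$ the secant equation determines the updated matrix, whatever $\beta_k$ is. Thus $\beta_k=\|d_k\|^{-a}$ is always safe for $0\le a<2$. The function $\omega(r)=1/\log(1/r)$ is safe for $p=2$ but not for $p\ge3$, and $1/\log\log(1/r)$ is safe for neither.

The bounded deterioration technique of Broyden, Dennis and Moré [2] and Dennis and Moré [7] sums perturbations along a linearly convergent sequence. Here it would lead to the Dini condition $\sum\omega(2^{-k})<\infty$, which is strictly stronger than (3). An [1] uses a square-Dini condition for a different perturbation, the variation of the Hessian in an unconstrained problem. The factorial in (3) comes from an error bound of the type $k^{-k/2}$. Such bounds are due, without constraints, to Rodomanov and Nesterov [10] and Jin and Mokhtari [8]. Most of our work lies in proving necessity. For this we borrow two devices: interpolation of a prescribed run by flat bump functions, used for BFGS by Liu, Li and Wen [9], and a shooting argument in the manner of Ważewski [11].

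Section 2 states the algorithm, and section 3 proves that (3) and (4) are sufficient. Sections 4 and 5 give the counterexamples.

## 2 The algorithm and the growth condition

Let $A(x)$ have the constraint gradients as its columns, and let $L(x,\lambda)=f(x)-c(x)^T\lambda$. Write $A_k=A(x_k)$ and $c_k=c(x_k)$. The columns of $Z_k$ form an orthonormal basis for the null space of $A_k^T$. We study the version of the algorithm analyzed in [6].

**Algorithm**

Given $x_0$ and a symmetric positive definite $B_0$, repeat for $k=0,1,\ldots$

1. Set $x_{k+1}=x_k+d_k$, where $d_k=h_k+v_k$ and
$$h_k=-Z_kB_k^{-1}Z_k^T\nabla f(x_k),\qquad v_k=-A_k(A_k^TA_k)^{-1}c_k.$$

2. Choose $\beta_k$. With $T_k=Z_k^TZ_{k+1}$, form
$$\bar B_k=T_k^T(B_k-\beta_kI)T_k+\beta_kI.$$

3. With $\lambda_{k+1}=(A_{k+1}^TA_{k+1})^{-1}A_{k+1}^T\nabla f(x_{k+1})$, form $s_k=Z_{k+1}^Td_k$ and
$$y_k=Z_{k+1}^T[\nabla_xL(x_{k+1},\lambda_{k+1})-\nabla_xL(x_{k+1}-Z_{k+1}s_k,\lambda_{k+1})].$$

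4. Let $B_{k+1}=\mathcal U(\bar B_k;s_k,y_k)$ be the DFP or the BFGS update of $\bar B_k$. □

We stop if $d_k=0$, and we put $B_{k+1}=\bar B_k$ if $s_k=0$. Neither event occurs in the counterexamples. Every result below holds for each of the two updates.

Throughout, $\omega:(0,\infty)\to(0,\infty)$ is nondecreasing and $\omega(r)/r^2\to\infty$ as $r\to0$. An *$\omega$-run* is a run of the algorithm that satisfies (2) for all $k$. Bounded factors satisfy (2) once the steps are small.

## 3 Superlinear convergence with unbounded scaling factors

We make the following assumptions.

A1: Problem (1) has a local minimizer $x_*$, with multiplier $\lambda_*$.

A2: The second derivatives of $f$ and $c$ exist and are Lipschitz continuous near $x_*$.

A3: The columns of $A_*=A(x_*)$ are linearly independent.

A4: With $G_*=\nabla_x^2L(x_*,\lambda_*)$ and $Z_*$ an orthonormal null space basis at $x_*$, the matrix $H_*=Z_*^TG_*Z_*$ is positive definite.

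A change of bases conjugates the matrices $B_k$ and leaves the iterates unchanged. We may therefore take $Z_k=Z(x_k)$ for a Lipschitz function $Z$ with $Z(x_*)=Z_*$. Put

$$e_k=\|x_k-x_*\|,\quad M=H_*^{-1/2},\quad E_k=MB_kM-I,\quad g_k=MZ_k^T\nabla f(x_k),\quad \tilde s_k=M^{-1}s_k.$$

Let $\sigma_k=\tilde s_k/\|\tilde s_k\|$, with $\sigma_k=0$ if $s_k=0$, and let $\phi_k=\|E_k\sigma_k\|$. Norms are 2-norms, except for the Frobenius norm $\|\cdot\|_F$. Unless stated otherwise, the constant $C$ and the constants in $O(\cdot)$ depend only on the problem. We write $a\asymp b$ if $a=O(b)$ and $b=O(a)$. The first lemma collects standard estimates; compare [5, 6].

**Lemma 3.1** *If $\|E_k\|\le1/4$ and $e_k$ is sufficiently small, then*

$$\|d_k\|\asymp e_k\asymp\|g_k\|+\|c_k\|,\qquad c_{k+1}=O(e_k^2), \tag{5}$$

$$(I+E_k)\tilde s_k=-g_k+O(e_k^2), \tag{6}$$

$$g_{k+1}=-E_k\tilde s_k+O(\|c_k\|+e_k^2), \tag{7}$$

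$$My_k=\tilde s_k+O(e_k\|s_k\|). \tag{8}$$

**Proof.** Up to terms of second order in $x-x_*$, the vector $Z(x)^T\nabla f(x)=Z(x)^T\nabla_xL(x,\lambda_*)$ equals $Z_*^TG_*(x-x_*)$, and $c(x)$ equals $A_*^T(x-x_*)$. By A4 these two linear maps have no common null vector. Together with $h_k\perp v_k$ and $c_k+A_k^Td_k=0$, this gives (5).

Since $s_k=Z_k^Td_k+O(e_k^2)$, we have (6). Also $d_k=Z_*s_k+O(\|c_k\|+e_k^2)$. Hence $g_{k+1}-g_k=\tilde s_k+O(\|c_k\|+e_k^2)$, and (7) follows from (6). Finally, (8) follows from Taylor's theorem and $\lambda_{k+1}-\lambda_*=O(e_k)$. □

For a unit vector $\sigma$, substitution in the update formulas gives $\mathcal U(I+E;\sigma,\sigma)=I+\Phi(E,\sigma)$, where

$$\Phi(E,\sigma)=PEP-\chi\,\frac{PE\sigma\sigma^TEP}{1+\sigma^TE\sigma},\qquad P=I-\sigma\sigma^T. \tag{9}$$

Here $\chi=0$ for DFP and $\chi=1$ for BFGS. The same formula gives $\Phi(E,0)=E$.

**Lemma 3.2** *Under the hypotheses of Lemma 3.1, with $\Delta_k=Z_{k+1}-Z_k$,*

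$$\bar B_k=B_k+\beta_k\Delta_k^T(I-Z_kZ_k^T)\Delta_k+O(e_k). \tag{10}$$

*If also $\bar E_k=M\bar B_kM-I$ has norm at most $1/2$, then $B_{k+1}$ is defined and*

$$E_{k+1}=\Phi(\bar E_k,\sigma_k)+O(e_k),\qquad E_{k+1}\sigma_k=O(e_k). \tag{11}$$

*Moreover, $\|\Phi(E,\sigma)\|_F^2\le\|E\|_F^2-\|E\sigma\|^2$ for symmetric $E$ with $\|E\|\le1/4$.*

**Proof.** We have $T_k=I+O(e_k)$ and

$$I-T_k^TT_k=Z_{k+1}^T(I-Z_kZ_k^T)Z_{k+1}=\Delta_k^T(I-Z_kZ_k^T)\Delta_k.$$

This proves (10). The remaining claims are trivial for a zero direction. Both updates satisfy $M\mathcal U(B;s,y)M=\mathcal U(MBM;M^{-1}s,My)$ and are unchanged by a common scaling of $s$ and $y$. They are smooth near the compact set of triples $(I+E,\sigma,\sigma)$ with $\|E\|\le1/2$ and $\|\sigma\|=1$. So (8) gives (11).

For the last claim let $w=PE\sigma$. Then $\|PEP\|_F^2=\|E\|_F^2-\|E\sigma\|^2-\|w\|^2$. The second term of (9) increases the squared norm by at most $(\frac23+\frac19)\|w\|^2$. □

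Each of (3) and (4) implies $\omega(r)\to0$ as $r\to0$, and we assume this for the rest of the section. Since $\Delta_k=O(\|d_k\|)$, there is a function $\eta(r)=C(r+\omega(Cr))$ such that, in an $\omega$-run,

$$\|E_{k+1}-\Phi(E_k,\sigma_k)\|_F\le\eta(e_k) \tag{12}$$

whenever $\|E_k\|_F\le1/4$ and $e_k$ is small. It follows that

$$\|E_{k+1}\|_F\le\|E_k\|_F+\eta(e_k),\qquad \|E_{k+1}\|_F^2\le\|E_k\|_F^2-\phi_k^2+\eta(e_k). \tag{13}$$

If also $\|E_{k+1}\|\le1/4$, then (5) and (7) give

$$e_{k+1}\le Ce_k,\qquad e_{k+2}\le C(\phi_{k+1}+e_k)e_k. \tag{14}$$

The next lemma explains why $p=2$ is special: unless the iterates converge very fast, the whole matrix error contracts.

**Lemma 3.3** *Let $p=2$. Suppose that in an $\omega$-run $\|E_j\|_F\le2\delta$ for $k\le j\le k+3$, where $\delta$ and $e_k>0$ are sufficiently small. If $e_{k+4}\ge e_k^{3/2}$, then*

$$\|E_{k+4}\|_F\le\tfrac12\|E_k\|_F+C\eta(Ce_k).$$

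**Proof.** For $j=k+1,k+2,k+3$ we have $e_j\ge e_k^{3/2}/C$ and $c_j=O(e_k^2)$. Hence $\|\tilde s_j\|\asymp e_j$, by (5) and (6). By (7) and (11),

$$\sigma_{k+1}^Tg_{k+3}=-(E_{k+2}\sigma_{k+1})^T\tilde s_{k+2}+O(e_k^2)=O(e_k^2).$$

So (6) gives $|\sigma_{k+1}^T\sigma_{k+3}|=O(\delta+e_k^{1/2})\le1/5$.

Let $\varphi$ and $\varphi'$ be the oriented angles from $\sigma_{k+1}$ to $\sigma_{k+2}$ and from $\sigma_{k+2}$ to $\sigma_{k+3}$. The projectors $P_j=I-\sigma_j\sigma_j^T$ have rank one, so

$$\|P_{k+3}P_{k+2}P_{k+1}\|=|\cos\varphi\cos\varphi'|\le\tfrac12(1+|\cos(\varphi+\varphi')|)\le\tfrac35.$$

By (9) and (12), $E_{j+1}=P_jE_jP_j+O(\delta\|E_j\|_F+\eta(e_j))$. Three applications of this, with (13), give $\|E_{k+4}\|_F\le(\frac9{25}+O(\delta))\|E_k\|_F+C\eta(Ce_k)$. □

**Theorem 3.4** *Assume A1–A4. Suppose that $\sum\omega(1/k!)<\infty$, or that $p=2$ and $\sum\omega(2^{-2^k})<\infty$. For every sufficiently small $\delta>0$ there is an $\varepsilon>0$ with the following property. Every $\omega$-run with $e_0\le\varepsilon$ and $\|E_0\|_F\le\delta$ is well defined, satisfies $\|E_k\|_F\le2\delta$ for all $k$, and either stops at $x_*$ or converges to $x_*$ 2-step Q-superlinearly.*

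**Proof.** For small $\delta$ and $\varepsilon$, (14) gives $e_{j+2}\le e_j/2$ as long as the bound $\|E_j\|_F\le2\delta$ persists. By (5) such a run can stop only at $x_*$. By (14) it is enough to prove that the bound persists and that $\phi_k\to0$.

Suppose first that $\sum\omega(1/k!)<\infty$. We show by induction that $\sum_{j<k}\eta(e_j)\le\delta$. If this holds for $k$, then (13) gives $\|E_j\|_F\le2\delta$ for $j\le k$, and $\sum_{j<k}\phi_j^2\le\delta^2+\delta$. Hence the squares of the factors $C(\phi_{j+1}+e_j)$, $j\le k-2$, have sum at most 1. By (14) and the arithmetic-geometric mean inequality,

$$e_j\le C\varepsilon\, i^{-i/2}\le C\varepsilon/\lfloor i/2\rfloor!,\qquad i=\lfloor j/2\rfloor,\quad j\le k.$$

Therefore $\sum_{j\le k}\eta(e_j)\le4\sum_{l\ge0}\eta(C\varepsilon/l!)$. The right side tends to zero with $\varepsilon$, by dominated convergence, and this completes the induction. In particular $\sum\phi_j^2<\infty$.

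Suppose next that $p=2$ and (4) holds. Let $\bar\eta(r)=C\eta(Cr)$, with $C$ so large that $\bar\eta(e_k)$ bounds both $\sum_{j=k}^{k+3}\eta(e_j)$ and the last term in Lemma 3.3. For $r<1$ put

$$S(r)=\sum_{i\ge0}\bar\eta\big(r^{(3/2)^i}\big).$$

For any constant $C'$ we have $C'r^{(3/2)^i}\le2^{-2^{\lfloor i/2\rfloor}}$ for large $i$. So $S$ is finite and nondecreasing, and $S(r)\to0$ as $r\to0$. Choose $\varepsilon$ with $S(\varepsilon)\le\delta/2$, and let $V_k=\|E_k\|_F+S(e_k)$ for $k=0,4,8,\ldots$

If $V_k\le2\delta$, then (13) gives $\|E_j\|_F\le2\delta$ for $k\le j\le k+4$. There are two cases.

- If $e_{k+4}<e_k^{3/2}$, then $V_{k+4}\le\|E_k\|_F+\bar\eta(e_k)+S(e_k^{3/2})=V_k$.
- Otherwise Lemma 3.3 gives $V_{k+4}\le\frac12V_k+2S(e_k)\le2\delta$.

So the bound persists. If the second case occurs infinitely often, then $V_k\to0$, and hence $E_k\to0$. If it does not, then $\sum\eta(e_k)<\infty$, and (13) gives $\sum\phi_k^2<\infty$. Either way $\phi_k\to0$. □

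## 4 Loss of superlinear convergence with two degrees of freedom

In this example the steps $s_k$ follow one axis for a long time, while the scaling factors build up an error along the other. The error then causes a slow step immediately after a slow step caused by infeasibility.

**Theorem 4.1** *Suppose that $\sum\omega(2^{-2^k})=\infty$. There is a $C^\infty$ problem with $n=6$ and $t=4$ that satisfies A1–A4 with $H_*=I$ and has the following property. There are $\omega$-runs with $B_0=H_*$ and $x_0$ arbitrarily close to $x_*$ for which $\beta_k\ge1$, $I\preceq B_k\preceq\frac54I$, $x_k\to x_*$, and*

$$\limsup_{k\to\infty} e_{k+2}/e_k\ge1/12.$$

**Proof.** Let $x=(u,w,\zeta,\rho)\in R^2\times R^2\times R\times R$, and denote second components by $u^{(2)}$ and $w^{(2)}$. Take

$$f=\tfrac12\|u-w\|^2+\tfrac12\rho^2,\qquad c=\big(\rho-\zeta u^{(2)},\ (w,\zeta)-\psi(u)\big).$$

The smooth map $\psi:R^2\to R^3$ will vanish to infinite order at 0. Then A1–A4 hold with $x_*=0$, $\lambda_*=0$ and $H_*=I$. Where $\psi$ is locally constant we use the null space basis

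$$(1,0,0,0,0,0)^T,\qquad (1+\zeta^2)^{-1/2}(0,1,0,0,0,\zeta)^T.$$

Consider points $x_k=(u_k,w_k,\zeta_k,0)$ with these properties:

(a) $\psi$ equals $(w_{k+1},\zeta_{k+1})$ in a neighborhood of $u_k$;

(b) either $\zeta_k=\zeta_{k+1}=0$, or $u_k^{(2)}=u_{k+1}^{(2)}=w_k^{(2)}=0$;

(c) $B_k(u_{k+1}-u_k)=w_k-u_k$.

Put $d=x_{k+1}-x_k$. By (a) and (b),

$$c_k+A_k^Td=0,\qquad Z_k^Td=Z_{k+1}^Td=u_{k+1}-u_k,\qquad Z_k^T\nabla f(x_k)=u_k-w_k.$$

So (c) says that $d$ is the step of the algorithm, and $s_k=u_{k+1}-u_k$. The auxiliary point in step 3 is $(u_k,w_{k+1},\zeta_{k+1},0)$. The constraint gradients there and at $x_{k+1}$ differ only in the $\zeta$ direction, which $Z_{k+1}^T$ annihilates. Hence $y_k=s_k$, and $E_{k+1}=\Phi(\bar E_k,\sigma_k)$ exactly. Also $T_k=\mathrm{diag}(1,\cos\varphi_k)$, where $\varphi_k=\arctan\zeta_{k+1}-\arctan\zeta_k$.

The terms $\omega(2^{-2^k})$ are nonincreasing, so their sum diverges along every arithmetic progression. It therefore diverges along some sequence $k_j$ whose gaps tend to infinity. Put $r_j=2\cdot2^{-2^{k_j}}$. Then $\sum\omega(r_j/2)=\infty$, and $r_{j+1}=O(r_j^N)$ for each fixed $N$. After discarding initial terms, we may assume that $r_0\le1/100$, that $r_{j+1}\le r_j/100$, and that $\omega(r)\ge4r^2$ for $r\le3r_0$.

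The run consists of cycles, the first of which has starting index $i=0$. Given $i$, choose $J$ and numbers $0\le\gamma_j\le\omega(r_j/2)/32$, $i<j<J$, with sum $1/4$. Put $b_j=\sum_{i<l<j}\gamma_l$ and $r=r_{J+1}$. Let $z$ be the unit vector along $(r,r_J-r)$, and let $U$ be the projection of $(r,r)$ onto $z$. Then $r\le\|U\|\le1.02r$. By (9), for a unit vector $\sigma\perp z$,

$$\Phi(\mathrm{diag}(0,\tfrac14),\sigma)=bzz^T\quad\text{with}\quad \tfrac15\le b\le\tfrac14.$$

The iterates of the cycle are as follows.

| $u$ | $w$ | $\zeta$ | $B-I$ |
|---|---|---|---|
| $(r_i,0)$ | $(r_{i+1},0)$ | $0$ | $0$ |
| $(r_j,0)$, for $i<j<J$ | $(r_{j+1},0)$ | $r_j$ | $\mathrm{diag}(0,b_j)$ |
| $(r_J,0)$ | $(r,5r/4)$ | $0$ | $\mathrm{diag}(0,1/4)$ |
| $(r,r)$ | $U$ | $0$ | $bzz^T$ |
| $U$ | $0$ | $0$ | $bzz^T$ |
| $bU/(1+b)$ | $(r_{J+2},0)$ | $0$ | $0$ |

The next cycle has starting index $J+2$. Properties (b) and (c) can be read off the table.

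To obtain the last column, take $\beta=1+b_j+\gamma_j/\sin^2\varphi$ in the steps that leave the second row, and $\beta=1$ in all others. In the former steps $\bar B=\mathrm{diag}(1,1+b_j+\gamma_j)$, and the update leaves this matrix unchanged. They have $r_j/2\le\|d\|\le2r_j$ and $|\sin\varphi|\ge r_j/2$, so

$$\beta\|d\|^2\le2\|d\|^2+16\gamma_j\le\omega(\|d\|).$$

In all other steps (2) is clear and $\bar B=B$. The vectors $s$ leaving the third and fourth rows are orthogonal to $z$, and the one leaving the fifth row is parallel to $z$. So (9) gives the remaining entries.

It remains to arrange (a). The norms $\|u_k\|$ decrease by a factor of at least $1.3$ at each step, so the discs with centers $u_k$ and radii $\|u_k\|/10$ are disjoint. The table shows that $(w_{k+1},\zeta_{k+1})=O(\|u_k\|^N)$ for each fixed $N$. Let $\psi_0$ be a smooth scalar function that equals 1 near the origin and is supported in the disc of radius $1/10$. Set

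$$\psi(u)=\sum_k\psi_0\!\left(\frac{u-u_k}{\|u_k\|}\right)(w_{k+1},\zeta_{k+1}).$$

Each derivative of the $k$th term is $O(\|u_k\|^N)$ for every $N$. So $\psi$ is smooth, vanishes to infinite order at 0, and satisfies (a).

In every cycle $\|x\|\le2r$ in the fourth row and $\|x\|\ge r/6$ in the sixth. This gives the limit superior. Each cycle begins with $B=I$, so the run may be started at any of them. □

## 5 Loss of superlinear convergence with three or more degrees of freedom

Throughout this section $\sum\omega(1/k!)=\infty$. The problem does not depend on $\omega$. With $x=(u,w)\in R^3\times R^6$, it is

$$\min\tfrac12\|u\|^2\quad\text{subject to}\quad w-Q(u)=0, \tag{15}$$

where

$$Q(\xi)=\Big(3\xi_1\xi_2,\ 4\xi_1\xi_3,\ 5\xi_2\xi_3,\ \tfrac32(\xi_1^2-\xi_2^2+\xi_3^2),\ 2(\xi_1^2+\xi_2^2-\xi_3^2),\ \tfrac12(\xi_1+\xi_2+\xi_3)^2\Big).$$

Assumptions A1–A4 hold with $x_*=0$, $\lambda_*=0$ and $H_*=I$. We shall keep consecutive steps nearly coplanar while the scaling factors build up a matrix error normal to their plane. We then let the steps meet this error. The coplanar motion is unstable, so it has to be restored by a shooting argument before each repetition.

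Let $Q'$ be the Jacobian of $Q$ and put $W(s)=Q'(s)^TQ'(s)$. With $R=\mathrm{diag}(25,16,9)$ and $\mathbf 1=(1,1,1)^T$, expansion gives

$$v^TW(s)v=(s\times v)^TR(s\times v)+25(s^Tv)^2+(\mathbf 1^Ts)^2(\mathbf 1^Tv)^2. \tag{16}$$

Hence $9I\preceq W(\sigma)\preceq34I$ for unit $\sigma$. For orthogonal unit vectors $z$ and $\sigma$ define $\kappa(z,\sigma)=z^TW(\sigma)(z\times\sigma)$.

**Lemma 5.1** *There is a $\kappa_0\in(0,1]$ with the following property. Let $z$ be a unit vector, let $\varphi$ be any angle, and let $1/3\le\tan\theta\le3$. Among the eight unit vectors $\sigma\in z^\perp$ with polar angles $\varphi+i\pi/2$ and $\varphi+\theta+i\pi/2$, $0\le i\le3$, one has $\kappa(z,\sigma)\ge\kappa_0$ and another has $\kappa(z,\sigma)\le-\kappa_0$.*

**Proof.** Put $\sigma'=z\times\sigma$. Polarization of (16) gives

$$\kappa(z,\sigma)=-\sigma'^TRz+(\mathbf 1^Tz)(\mathbf 1^T\sigma)^2(\mathbf 1^T\sigma').$$

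As a function of the polar angle, the first term is a first harmonic. The second has a nonzero third harmonic unless $z$ is parallel or orthogonal to $\mathbf 1$, in which case it vanishes. So $\kappa(z,\cdot)\equiv0$ would make $z$ an eigenvector of $R$ that is parallel or orthogonal to $\mathbf 1$. There is no such vector.

Thus $\kappa(z,\cdot)$ is a nonzero cubic form on $z^\perp$, and it cannot vanish on four distinct lines. It is also odd. Compactness gives a uniform $\kappa_0$. □

We use the basis

$$Z=\begin{pmatrix}I\\Q'(u)\end{pmatrix}(I+W(u))^{-1/2}=\begin{pmatrix}I\\Q'(u)\end{pmatrix}+O(\|u\|^2).$$

Then $g_k=u_k+O(e_k^2)$ and $s_k=u_{k+1}-u_k+O(e_k^2)$. Under the hypotheses of Lemma 3.1 we therefore have

$$B_ks_k=-u_k+O(e_k^2),\qquad u_{k+1}=-E_ks_k+O(e_k^2),\qquad w_{k+1}=O(e_k^2), \tag{17}$$

$$\Delta_k^T(I-Z_kZ_k^T)\Delta_k=W(s_k)+O(e_k^3). \tag{18}$$

The scaling factors will be $\beta_k=1+\gamma_k/\|s_k\|^2$, with $\gamma_k\ge0$.

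We describe iteration $k$ by four numbers $\tau,\alpha,a,b$. Suppose that the angle $\theta$ between $\sigma_{k-1}$ and $\sigma_k$ lies in $(0,\pi/2)$. Define unit vectors $q$ and $z$, and the number $\tau$, by

$$\sigma_k=\cos\theta\,\sigma_{k-1}+\sin\theta\,q,\qquad z=\sigma_{k-1}\times q,\qquad\tau=\tan\theta.$$

Suppose also that the quadratic form $E_k$ is positive definite on $\sigma_{k-1}^\perp$. Its restriction to that plane can be written uniquely as

$$E^0=\alpha(q+az)(q+az)^T+bzz^T,\qquad\alpha,b>0.$$

Put $\mu=\min(\alpha,b)$. We call iteration $k$ *regular* if, in addition,

$$\|w_k\|\le\|u_k\|,\qquad\|E_k\sigma_{k-1}\|\le\mu^4,\qquad0<e_k\le\mu^5.$$

For $k=0$ the unit vector $\sigma_{-1}$ is ours to choose. The subscript $+$ refers to iteration $k+1$.

**Lemma 5.2** *Let iteration $k$ be regular, with $|a|\le3$ and $1/10\le\tau\le10$. Put $\gamma=\gamma_k$, $\nu=\alpha+b+\gamma$ and $\rho=(\cos^2\theta+a^2)^{1/2}$. If $\nu$ is sufficiently small, then iteration $k+1$ is regular, and*

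$$e_{k+1}\asymp\alpha e_k,\qquad\mu_+\ge\mu/C,\qquad z_+=z+O(|a|+\nu), \tag{19}$$

$$\alpha_+=(1+O(\nu))\,(\alpha\rho^2+ba^2/\rho^2+\gamma\varpi)\quad\text{for some }\varpi\in[9,34], \tag{20}$$

$$\alpha_+a_+=(1+O(\nu))\,ba\cos\theta/\rho^2+\gamma\,[\kappa(z,\sigma_k)+O(|a|+\nu)]+O(\mu^3), \tag{21}$$

$$\tau_+=(1+O(\alpha_+))\,\rho/\sin\theta. \tag{22}$$

*If $\gamma=0$, then*

$$\alpha_+b_+=(1+O(\nu))\,\alpha b\cos^2\theta. \tag{23}$$

*If $|a_+|\le1$ and $\alpha_+\le b/5$, then*

$$b+8\gamma-2\alpha_+a_+^2-C\mu^4\le b_+\le b+C(\alpha+\gamma). \tag{24}$$

**Proof.** We have $E_k=E^0+O(\mu^4)$, and $\|s_k\|\asymp e_k$ by (17). So (10), (11) and (18) give

$$E_{k+1}=\Phi(E^0+\gamma W,\sigma_k)+O(\mu^4),\qquad W=W(\sigma_k).$$

Put $q^*=z\times\sigma_k$, so that $q=\sin\theta\,\sigma_k+\cos\theta\,q^*$. The vectors

$$\ell=(\cos\theta\,q^*+az)/\rho,\qquad\ell'=\sigma_k\times\ell=(-aq^*+\cos\theta\,z)/\rho$$

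form an orthonormal basis of $\sigma_k^\perp$. Moreover

$$q+az=\sin\theta\,\sigma_k+\rho\ell,\qquad E^0\sigma_k=\alpha\sin\theta\,(q+az).$$

Let $P=I-\sigma_k\sigma_k^T$, and regard $F=PE_{k+1}P$ as an operator on $\sigma_k^\perp$. Since $P(E^0+\gamma W)\sigma_k=\alpha\rho\sin\theta\,\ell+O(\gamma)$, formula (9) gives

$$F=\alpha'\ell\ell^T+bzz^T+\gamma(PWP+O(\nu))+O(\mu^4), \tag{25}$$

with a scalar $\alpha'=(1+O(\nu))\alpha\rho^2$. The number $|\ell^Tz|=|a|/\rho$ is bounded away from 1. Hence $\mu I/C\preceq F\preceq C\nu I$.

By (17), $\|u_{k+1}\|\asymp\alpha e_k$ and $\|w_{k+1}\|\le\|u_{k+1}\|$. Also $B_{k+1}s_{k+1}=E_ks_k+O(e_k^2)$. Thus $s_{k+1}$ is a positive multiple of

$$\sin\theta\,\sigma_k+\rho\tilde\ell+O(\mu^3),\qquad\tilde\ell=(I+F)^{-1}\ell.$$

So $\theta_+\in(0,\pi/2)$ and $q_+=\tilde\ell/\|\tilde\ell\|+O(\mu^3)$, which gives the estimate for $z_+$. Both $\alpha_+=q_+^TFq_+$ and $b_+=\det F/\alpha_+$ are at least the smallest eigenvalue of $F$. This proves (19). Regularity follows, since $\|E_{k+1}\sigma_k\|\le C\mu^5\le\mu_+^4$ and $e_{k+1}\le C\nu\mu^5\le\mu_+^5$.

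The operators $F$ and $(I+F)^{-1}$ commute. Taking determinants in the basis $\ell,\ell'$, we obtain

$$\tilde\ell^TF\tilde\ell=(1+O(\nu))\,\ell^TF\ell,\qquad\det[\tilde\ell,F\tilde\ell]=\ell'^TF\ell/\det(I+F).$$

Also $1-\ell^TF\ell\le\|\tilde\ell\|\le1$. We have $\alpha_+a_+=\det[q_+,Fq_+]$ and $\ell'^TW\ell=\kappa(z,\sigma_k)+O(|a|)$. Inserting (25) now gives (20), with $\varpi=\ell^TW\ell$, and (21). The formula for $s_{k+1}$ gives (22), and the determinant of (25) gives (23).

The upper bound in (24) follows from $b_+\le\operatorname{tr}F$. For the lower bound, (25) gives

$$\|F\|\ge z^TFz\ge b+8\gamma-C\mu^4.$$

Since $\|F\|\le\operatorname{tr}F\le b_++2\alpha_+$ and $\alpha_+\le b/5$, we get $b_+\ge2\alpha_+$. In the basis $q_+,z_+$ we then have

$$\|F\|\le F_{22}+F_{12}^2/(F_{22}-F_{11})\le b_++2\alpha_+a_+^2.$$

Comparing the two bounds for $\|F\|$ proves (24). □

In the situation of Lemma 5.2 we have $e_k/2\le\|d_k\|\le2\|s_k\|$. Hence $\beta_k\|d_k\|^2\le\|d_k\|^2+4\gamma_k$. Near the origin, (2) therefore holds provided that

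$$\gamma_k\le\Omega(e_k),\qquad\text{where }\Omega(r)=\omega(r/2)/8. \tag{26}$$

The series $\sum\Omega(1/k!)$ diverges, while $\sum_{k\ge2}(\log k!)^{-2}$ converges. Consequently

$$\Omega(\exp(-l))\ge l^{-2}\quad\text{for arbitrarily large }l. \tag{27}$$

We now fix a large constant $\Lambda$ and a small constant $\delta$. We then fix $\varepsilon_1\le\delta$, sufficiently small in terms of $\Lambda$, $\delta$ and $\omega$. The constants in $O(\cdot)$ do not depend on these choices. Call a regular iteration $k$ *ready* if

$$\Lambda\le b/\alpha\le11\Lambda,\qquad|a|\le\varepsilon_1,\qquad b\le\varepsilon_1,\qquad\tfrac25\le\tau\le\tfrac52,\qquad\alpha\le\Omega(\alpha^8e_k).$$

Call a finite continuation of a run *admissible* if each of its steps satisfies (26) and the hypotheses of Lemma 5.2, with $\nu=O(\delta)$.

**Lemma 5.3** *Let iteration 0 be ready. There is a constant $C_0$, depending on this iteration, such that for every sufficiently large $K$ some admissible continuation reaches iteration $K$ with*

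$$a_K=0.45,\qquad\tfrac13\le\tau_K\le3,\qquad b_K\asymp\delta,\qquad\alpha_K\le C_0(0.95)^K.$$

**Proof.** At most one of $\gamma_0,\ldots,\gamma_7$ will be nonzero, and it will be at most $\alpha_0$. The numbers $\gamma_8,\gamma_9,\ldots$ will be at most $\alpha_0^2$ and will have sum $\delta$.

*Step 1: estimates while $|a|\le1/2$.* We claim that, if $|a_j|\le1/2$ for all $j\le k$, then for all $j\le k$

$$\tfrac13\le\tau_j\le3,\qquad\alpha_j\le700\alpha_0,\qquad\tfrac12b_0+8\sum_{i<j}\gamma_i\le b_j\le C\delta. \tag{28}$$

This is clear for $k=0$. Assume it for $k$, and put $D_j=(\alpha_j+\gamma_j)/b_j=O(1/\Lambda)$. For $j\le k$, (20) and (21) give

$$a_{j+1}=\frac{(1+O(\delta))\,a_j\cos\theta_j+O(D_j)}{a_j^2+O(D_j)},$$

with a positive denominator. Here $\cos\theta_j>0.31$ and $a_j^2\le|a_j|/2$. So there is an absolute constant $C_1$ such that

$$|a_j|\ge C_1D_j\quad\Longrightarrow\quad|a_{j+1}|>\tfrac12\ \text{ and }\ a_ja_{j+1}>0. \tag{29}$$

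We take $\Lambda$ so large that $C_1D_j<\kappa_0/100$.

Suppose now that $|a_{k+1}|\le1/2$. Then $|a_j|<C_1D_j$ for all $j\le k$, so $b_ja_j^2=O((\alpha_j+\gamma_j)/\Lambda)$. Since $0.1\le\cos^2\theta_j\le0.9$, (20) gives

$$\alpha_j/11+8\gamma_j\le\alpha_{j+1}\le0.95\,\alpha_j+35\gamma_j. \tag{30}$$

Hence $\alpha_{k+1}\le700\alpha_0$. Summing (30), and applying the triangle inequality in $\ell^2$ to it, we find

$$\sum_{j\le k+1}\alpha_j=O(\delta),\qquad\sum_{j\le k+1}\alpha_j^2=O\Big(\alpha_0^2+\sum\gamma_j^2\Big)=O(\alpha_0^2).$$

It follows that $\sum_{j\le k}a_j^2=O(\Lambda^{-2})$. By (22),

$$\log\tau_{j+1}=-\log\tau_j+O(\alpha_{j+1}+a_j^2). \tag{31}$$

So $|\log\tau_{k+1}|\le\log\frac52+O(\delta+\Lambda^{-2})\le\log3$. Finally we sum (24). The subtracted terms total $O(\alpha_0)\le b_0/2$, and the added terms total $O(\delta)$. This proves (28) for $k+1$.

*Step 2: the choice of $\gamma_j$ for $j\ge8$.* While $|a|\le1/2$, (19) and (30) give $e_j\ge\alpha_0^{j+1}e_0$ for $j\le8$, and $\alpha_8\ge\alpha_0^2$. Readiness therefore ensures (26) for $j\le7$. Put $\bar\Omega=\min(\alpha_0^2,\Omega)$ and define

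$$r_8=\alpha_0^9e_0,\qquad\bar\gamma_j=\bar\Omega(r_j),\qquad r_{j+1}=\bar\gamma_j^2r_j.$$

The numbers $\bar\gamma_j$ are nonincreasing. If $\gamma_i=\bar\gamma_i$ for $8\le i<j$, then (30) gives $\alpha_j\ge\bar\gamma_j$, and induction with (19) gives $e_j\ge r_j$. So any $\gamma_j\le\bar\gamma_j$ satisfies (26).

We show that $\sum\bar\gamma_j=\infty$. Put $l_j=\log(1/r_j)$, so that $l_j\ge j$. Then

$$\int_{l_j}^{l_{j+1}}\frac{\bar\Omega(\exp(-l))}{\log l}\,dl\le\frac{2\bar\gamma_j\log(1/\bar\gamma_j)}{\log j}\le6\bar\gamma_j+2j^{-3/2}.$$

For the last inequality, distinguish the cases $\bar\gamma_j\ge j^{-3}$ and $\bar\gamma_j<j^{-3}$, and use $\gamma\log(1/\gamma)\le\gamma^{1/2}$ in the second. On the other hand, for large $k$ the integral of the same function from $\log((k-1)!)$ to $\log(k!)$ is at least $\bar\Omega(1/k!)/2$, because $\log(k!)\le k^2$. So the integral to infinity diverges, and so does $\sum\bar\gamma_j$.

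We take $\gamma_j=\bar\gamma_j$ until the sum reaches $\delta$, reduce the last term if necessary, and take $\gamma_j=0$ afterwards. This schedule does not depend on $\gamma_0,\ldots,\gamma_7$. By (28) and (30), it remains only to achieve $a_K=0.45$ with $|a_j|\le1/2$ for all $j\le K$.

*Step 3: the choice of $\gamma_0,\ldots,\gamma_7$.* First let all eight be zero. As $\varepsilon_1\to0$ with $\Lambda$ fixed, (19)–(22) give, uniformly over ready iterations and for $j\le7$,

$$a_j=o(1),\qquad z_j=z_0+o(1),\qquad\theta_j+\theta_{j+1}=\pi/2+o(1).$$

So $\sigma_0,\ldots,\sigma_7$ are within $o(1)$ of a configuration in Lemma 5.1. There are therefore indices $j_+,j_-\le7$ with $\pm\kappa(z_{j_\pm},\sigma_{j_\pm})\ge\kappa_0/2$. For $\zeta\in[-1,1]$ set

$$\gamma_{j_+}=\alpha_0\max(\zeta,0),\qquad\gamma_{j_-}=\alpha_0\max(-\zeta,0).$$

For $\zeta=\pm1$ and $j=j_\pm$, (20) gives $\alpha_{j+1}\le36\alpha_0$, and then (21) gives $\pm a_{j+1}\ge\kappa_0/100$. By (29), this run first has $|a|\ge1/2$ at an index at most 9, and $\pm a>0$ there.

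Fix $K\ge10$. Put $\Gamma(\zeta)=a_K$ if $|a_j|<1/2$ for all $j\le K$. Otherwise put $\Gamma(\zeta)=\frac12\operatorname{sign}a_j$, where $j$ is the first index with $|a_j|\ge1/2$. Up to that index the run depends continuously on $\zeta$. So $\Gamma$ could be discontinuous only where this first index has $j<K$ and $|a_j|=1/2$. But (29) shows that $\Gamma$ is locally constant at such a point. Since $\Gamma(\pm1)=\pm1/2$, some $\zeta$ has $\Gamma(\zeta)=0.45$. □

**Lemma 5.4** *Every ready iteration has an admissible continuation that passes through an iteration with $\alpha\ge\delta/C$ and ends at a later ready iteration.*

**Proof.** Number the given iteration 0, apply Lemma 5.3, and put $\gamma_j=0$ for $j\ge K$. In this proof $o(1)$ refers to $K\to\infty$. Since $\alpha_K/b_K=o(1)$, formulas (20)–(23) give

$$\alpha_{K+1}\asymp\delta,\qquad b_{K+1}=O(\alpha_K),$$

$$a_{K+1}=(1+O(\delta))\frac{\cos\theta_K}{a_K},\qquad\tau_{K+1}=(1+O(\delta))\frac{\rho_K}{\sin\theta_K}.$$

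In particular $|a_{K+1}|<3$ and $1/2<\tau_{K+1}<4$, so Lemma 5.2 applies again. It gives $\alpha_{K+2}\asymp\delta$, $a_{K+2}=o(1)$ and $b':=b_{K+2}=O(\alpha_K)$. It also gives

$$\tau_{K+2}^2=(1+O(\delta))\left[\frac{1+a_{K+1}^2}{\tau_{K+1}^2}+a_{K+1}^2\right]=\frac{1+O(\delta)}{a_K^2}.$$

So $\tau_{K+2}=20/9+O(\delta)$, whatever $\tau_K$ was.

Suppose that for $K+2\le j\le k$ we have $b_j/\alpha_j\le\Lambda$ and

$$\tfrac25\le\tau_j\le\tfrac52,\qquad\Lambda a_j^2\le\delta,\qquad b'/2\le b_j\le2b'. \tag{32}$$

For these $j$, formulas (20), (21) and (23) give

$$\alpha_{j+1}=(1+O(\nu_j+\Lambda a_j^2))\,\alpha_j\cos^2\theta_j,\qquad b_{j+1}=(1+O(\nu_j+\Lambda a_j^2))\,b_j,$$

$$|a_{j+1}|\le C(b_j/\alpha_j)|a_j|+Cb_j^2.$$

So $\alpha_{j+1}\le0.95\,\alpha_j$, and $b/\alpha$ grows at each step by a factor between $1.05$ and $11$. The number of these steps is thus $O(\log(\Lambda/b'))$, and $\sum\nu_j=O(\delta)$ over them.

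The number of factors $Cb_j/\alpha_j$ that exceed $1/2$ is bounded in terms of $\Lambda$, and each is at most $C\Lambda$. Hence, for a constant $C_\Lambda$,

$$|a_j|\le C_\Lambda\big(2^{-(j-K)}|a_{K+2}|+b'^2\big),\qquad K+2\le j\le k+1.$$

So $\sum a_j^2=o(1)$ over this range. It follows that $b_{k+1}=(1+O(\delta))b'$. By (31), $|\log\tau_{k+1}|\le\log\frac{20}9+O(\delta)$. Thus (32) holds for $k+1$ when $K$ is large.

We therefore reach a first index $K'>K+2$ with $b/\alpha>\Lambda$. There $b/\alpha\le11\Lambda$, $a=o(1)$, $b=O(\alpha_K)$ and $\frac25\le\tau\le\frac52$. Only the last condition of readiness remains.

By (19), $\mu_j\ge\mu_0C^{-j}$. Hence $\log(1/b')$ and $K'$ grow at most linearly with $K$. By (19) again,

$$\alpha_{K'}^8e_{K'}\ge\exp(-C_2K^2),$$

where $C_2$ may depend on iteration 0 but not on $K$. Take $l$ large as in (27), and let $K=\lfloor(l/C_2)^{1/2}\rfloor$. Then

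$$\Omega(\alpha_{K'}^8e_{K'})\ge l^{-2}\ge C_2^{-2}(K+1)^{-4}.$$

For large $l$ this exceeds $\alpha_{K'}$, which is at most $CC_0(0.95)^K$. □

**Theorem 5.5** *For each $p\ge3$ there is a problem with quadratic $f$ and $c$, with $t=6$ and $n=p+6$, that satisfies A1–A4 and has the following property. If $\sum\omega(1/k!)=\infty$ and $0<\varepsilon<1$, then there is an $\omega$-run with $e_0\le\varepsilon$ such that, for all $k$,*

$$\beta_k\ge1,\qquad\|B_k-H_*\|\le\varepsilon,\qquad0<e_{k+1}\le\varepsilon e_k,$$

*and yet*

$$\limsup_{k\to\infty}e_{k+m}/e_k>0\qquad\text{for every }m\ge1.$$

**Proof.** Let $p=3$ and take problem (15). Choose orthonormal vectors $\sigma_{-1}$ and $q$, and put $z=\sigma_{-1}\times q$. Let $\bar\alpha=\exp(-l/15)$, with $l$ as in (27), and set

$$B_0=I+\bar\alpha qq^T+2\Lambda\bar\alpha zz^T,\qquad u_0=-\bar\alpha^6B_0(\sigma_{-1}+q),\qquad w_0=0.$$

By (17), $s_0=\bar\alpha^6(\sigma_{-1}+q)+O(\bar\alpha^{12})$. As $l\to\infty$ we have $\tau_0\to1$, $a_0\to0$, $\alpha_0/\bar\alpha\to1$ and $b_0/\bar\alpha\to2\Lambda$. Also, for large $l$,

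$$\Omega(\alpha_0^8e_0)\ge\Omega(\bar\alpha^{15})\ge l^{-2}\ge\alpha_0.$$

So iteration 0 is ready. Repeated use of Lemma 5.4 gives an infinite $\omega$-run with $\|E_k\|=O(\delta)$ and $e_{k+1}=O(\delta e_k)$. The stated upper bounds follow by taking $\delta$ small.

Infinitely many indices $k$ have $\alpha_k\ge\delta/C$. At every index, (19) and (20) give $e_{j+1}\ge\alpha_je_j/C$ and $\alpha_{j+1}\ge\alpha_j/C$. So for infinitely many $k$,

$$e_{k+m}/e_k\ge\prod_{i=0}^{m-1}\delta C^{-i-2}>0.$$

For $p>3$, add $p-3$ variables that do not appear in the constraints, and add half their squared norm to $f$. Start them at zero and extend $B_0$ by an identity block. These variables and this block never change. □

## 6 Concluding remarks

Theorems 3.4, 4.1 and 5.5 together prove that (3) and (4) are necessary and sufficient. Necessity is meant in the worst case. The examples have four and six constraints, and their factors are chosen within the bound (2) so as to cause failure. We make no claim that the particular rule $\beta_k=\omega(\|d_k\|)/\|d_k\|^2$ fails, or that the same conditions are necessary for a single constraint.

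Coleman and Liao [6] also treat the variant in which $c(x_k+h_k)$ replaces $c_k$ in $v_k$. For bounded factors they show that its midpoints $m_k=x_k+h_k$ converge 1-step Q-superlinearly. The replacement changes $d_k$ by $O(e_k^2)$. So Lemma 3.1, (17) and (18) remain valid, and with them Theorems 3.4 and 5.5.

In this variant $v_k=O(\|m_k-x_*\|)$, $e_{k+1}=O(\|m_k-x_*\|)$ and $c_{k+1}=O(e_k\|v_k\|)$. Under the hypotheses of Theorem 3.4, (5) and (7) then give

$$\|m_{k+1}-x_*\|\le e_{k+2}+\|v_{k+1}\|=O(\phi_{k+1}e_{k+1}+\|c_{k+1}\|+e_{k+1}^2)=o(\|m_k-x_*\|).$$

In the run of Theorem 5.5, on the other hand, $e_{k+1}/C\le\|m_k-x_*\|\le Ce_k$, so the midpoints are not Q-superlinearly convergent in any fixed number of steps. Thus for $p\ge3$ condition (3) is also the exact limit of the midpoint theorem.
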